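# The Optimal Trade-off Between Matrix Factorizations and Matrix-Vector Products in Quadratically Constrained Convex Minimization

Claude

*Autonomous unpublished manuscript*

This paper determines how many matrix factorizations are needed to solve convex quadratically constrained programs to accuracy $\epsilon$ with $T$ matrix-vector operations. For every fixed number $m$ of constraints, the answer is of order $\ln(2+\ln(1/\epsilon)/\ln T)$. In particular, $O(m^2\ln\ln(m/\epsilon))$ factorizations and $m^{O(1)}\ln\ln(m/\epsilon)$ matrix-vector operations always suffice. The bounds are independent of the dimension and of the conditioning, and they require no constraint qualification.

*Key words:* quadratically constrained problems; matrix factorizations; oracle complexity; cutting plane methods; rate of convergence analysis

*MSC subject classification:* Primary: 90C25, 90C60; secondary: 90C20, 65K05

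## 1. Introduction.

Algorithms for convex quadratically constrained quadratic programs (QCQP) with $n$ variables and $m$ constraints rely on two operations of very different cost. One is the factorization of an $n\times n$ matrix. The other is the application of a matrix, or of an already factored inverse, to a vector. Interior point methods (IPM) reach accuracy $\epsilon$ with $O(\sqrt m\ln(1/\epsilon))$ Newton systems (Nesterov and Nemirovski [8]), each involving a new combination of the data matrices. Gradient methods factor nothing, but their iteration counts grow like a power of $1/\epsilon$ or of a condition number. Conditioning also enters the dual cutting plane methods of Usmanova et al. [12] and Xu [15], which evaluate the dual function by an inner gradient method.

Beck and Teboulle [2] explored the ground between these extremes. The standard dual of a QCQP requires an inversion at every evaluation, so they built another dual for which all inversions precede the iterations. For strictly convex and strictly feasible problems, they proved that gradient projection on this dual converges linearly, without strict complementarity or uniqueness of the multipliers. Their rate, however, depends on the instance through a compactness argument. This leaves open the question behind their construction: how many factorizations does it take to solve every convex QCQP with few matrix-vector operations?

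In this paper we answer this question for every fixed $m$. With a budget of $T$ matrix-vector operations, the necessary and sufficient number of factorizations is of order
$$\ln\Big(2+\frac{\ln(1/\epsilon)}{\ln T}\Big).$$
At one end of this curve, a bounded number of factorizations forces $T\ge\epsilon^{-c}$ for small $\epsilon$, so no scheme of the type proposed in [2] has a uniform linear rate. At the other end, both counts are doubly logarithmic in $1/\epsilon$ and polynomial in $m$. This improves exponentially on the dependence of IPM on $\ln(1/\epsilon)$.

The closest earlier result is due to Ye [16], who obtained a doubly logarithmic bound for a single ball constraint by combining bisection with Newton's method. Renegar [10] proved doubly logarithmic bounds for general semialgebraic problems, with a factor exponential in the number of variables. Stabilized Newton-type methods (Wright [14]) converge superlinearly at degenerate solutions, but only in a neighborhood that depends on the instance. For matrix-vector products alone, lower bounds are known; see Nemirovski [6] and Carmon and Duchi [3]. We know of no published doubly logarithmic bound that is independent of $n$ and polynomial in $m$, and of no published form of the trade-off above.

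Our first task is to analyze a subspace gradient step when the multipliers are known up to a bounded factor. Its speed is governed by the singular values of the matrix of gradients at the solution, and each singular value can delay it only once. This way of counting is inspired by Vavasis and Ye [13] and Allamigeon et al. [1]. It already gives a simple method for the problems of [2] that needs $O(m\ln\ln(1/\epsilon))$ factorizations.

Our second and main task is to find the orders of magnitude of the multipliers. We use a cutting plane method that queries a weighted centerpoint of a geometric grid. Discarding a sector of a grid at a balanced point is an idea used by Chen et al. [4] for contraction maps. Here a query may fail to discard a sector. We show that it then flattens a fixed fraction of the grid cells, and that a cell can be flattened only a doubly logarithmic number of times.

All results assume exact real arithmetic. The lower bound concerns deterministic methods that access the matrices through products and linear solves. The bookkeeping in the cutting plane method is independent of $n$ but exponential in $m$, so that method is a complexity result for problems with few constraints. We do not determine the optimal dependence on $m$.

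The model and the main theorem are stated in §2. The subspace step is studied in §3, the cutting plane method in §4, and the lower bound in §5. An appendix contains three auxiliary facts.

## 2. The main result and a dual formulation.

We consider
$$\text{(QCQP)}\qquad \mathrm{opt}=\min\{q_0(x):\ q_i(x)\le0,\ i=1,\dots,m\},$$
where $q_i(x)=x^TQ_ix+2b_i^Tx-c_i$, the $n\times n$ matrices $Q_i$ are positive semidefinite, and $c_0=0$. A point $x$ is an *$\epsilon$-solution* if $q_0(x)\le\mathrm{opt}+\epsilon$ and $q_i(x)\le\epsilon$ for $i=1,\dots,m$.

**Assumption A.** *We have $\|Q_i\|,\|b_i\|,|c_i|\le1$ for all $i$, and some optimal solution lies in the unit ball.*

Any solvable instance can be scaled to this form, given bounds on the data and on the norm of a solution. Scaling divides $\epsilon$ by a polynomial in these bounds.

### 2.1. Counting factorizations and products.

**Definition 2.1.** A *$(K,T)$-method* is a deterministic procedure that is given $n$, $m$, and all $b_i,c_i$. It accesses the matrices through at most $T$ adaptively chosen operations, each of one of two types:

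- a *product* $v\mapsto Q_iv$;
- a *solve* $v\mapsto H^{-1}v$, where $H=sI+\sum_{i=0}^m s_iQ_i$ is positive definite.

At most $K$ different coefficient vectors $(s,s_0,\dots,s_m)$ may occur in the solves, and each is called a *factorization*. If a proposed $H$ is not positive definite, the method is told so at no charge. Other computations are unrestricted.

**Theorem 2.1 (Factorizations versus Products).** *Let $0<\epsilon\le1/2$.*

(i) *For every $m\ge1$ and $\beta\ge2$ there is a $(K,T)$-method that returns an $\epsilon$-solution of every instance satisfying Assumption A, with*
$$K=O\Big(m^2\ln\Big(2+\frac{\ln(m/\epsilon)}{\ln\beta}\Big)\Big),\qquad T=O\big(m^7\beta^4\ln(m\beta)\,K\big).$$

(ii) *If $n\ge3T+8$ and a $(K,T)$-method returns an $\epsilon$-solution of every such instance in $\mathbb R^n$ with $m=1$, then*
$$\ln(1/\epsilon)\le C\,4^K\ln(T+2).$$

*All constants are absolute.*

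Let $K_m(\epsilon,T)$ be the least $K$ for which, in every dimension, some $(K,T)$-method returns an $\epsilon$-solution of every instance with $m$ constraints satisfying Assumption A.

**Corollary 2.1.** *Fix $m$, and put $L=\ln(1/\epsilon)$. Every such method has $T=\Omega(\ln L)$ as $\epsilon\to0$. There is a constant $C_m$ such that, for all $T\ge C_m\ln(2+L)$,*
$$1+K_m(\epsilon,T)=\Theta\big(\ln(2+L/\ln T)\big),$$
*with constants depending only on $m$.*

*Proof.* Part (ii) extends to any $m$ by repeating the constraint. It gives both lower bounds, since we may assume $K\le T$.

By (i), at most $\beta^5T_0$ operations are used, where $T_0=C'_m\ln(2+L)$. For $T\ge32T_0$, take $\beta=(T/T_0)^{1/5}$. If $T\ge T_0^2$, then $\ln\beta\ge(\ln T)/10$ and the upper bound follows. Otherwise $\ln(2+L/\ln T)$ is of order $\ln(2+L)$, which bounds $K$ for every $\beta\ge2$. □

### 2.2. A dual problem on the simplex.

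Put $p=m+1$, $N=10\epsilon^{-3}$, and
$$f_p(x)=\frac2\epsilon q_0(x)+\|x\|^2,\qquad f_i(x)=f_p(x)+\frac8{\epsilon^3}q_i(x),\quad i=1,\dots,m.\tag{1}$$
Write $f_i(x)=x^TA_ix+2a_i^Tx+\alpha_i$. Then $I\preceq A_i\preceq NI$ and $\|a_i\|,|\alpha_i|\le N$.

Let $f=(f_1,\dots,f_p)^T$ and $A(\lambda)=\sum_i\lambda_iA_i$, and let $G(x)$ be the $n\times p$ matrix with columns $A_ix+a_i$. For all $\lambda\in\mathbb R^p$,
$$\begin{aligned}\lambda^Tf(x+h)&=\lambda^Tf(x)+2h^TG(x)\lambda+h^TA(\lambda)h,\\ G(x+h)\lambda&=G(x)\lambda+A(\lambda)h.\end{aligned}\tag{2}$$
Let $S$ be the unit simplex of $\mathbb R^p$, let $\mathbf 1$ be the vector of ones, and write $\|v\|_H^2=v^THv$. For $\lambda\in S$, the minimum $g(\lambda)=\min_x\lambda^Tf(x)$ is attained at $x(\lambda)=-A(\lambda)^{-1}\sum_i\lambda_ia_i$. By (2),
$$g(\lambda)=\lambda^Tf(x)-\|G(x)\lambda\|^2_{A(\lambda)^{-1}}\quad\text{for every }x.\tag{3}$$

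**Lemma 2.1.** *Let $\theta=N^{-7}$, $\gamma=N^{-9}/p$, and $P_0=\{\mu\in S:\mu\ge\gamma\mathbf 1\}$. If $\lambda\in S$ and $g(\lambda)\ge\max_{P_0}g-\theta$, then $x(\lambda)$ is an $\epsilon$-solution.*

*Proof.* Let $F=\max_if_i$. By the minimax theorem, $F^*=\min F$ equals $g(\lambda^*)$ for some $\lambda^*\in S$, and $x^*=x(\lambda^*)$ minimizes $F$. On $S$ we have $\|x(\cdot)\|\le N$ and $-2N^2\le g\le N$. Concavity gives
$$g\big((1-p\gamma)\lambda^*+\gamma\mathbf 1\big)\ge F^*-3N^{-7},$$
so $F^*-g(\lambda)\le N^{-6}$.

Put $x=x(\lambda)$. Since $F^*\ge\lambda^Tf(x^*)\ge g(\lambda)+\|x-x^*\|^2$, we have $\|x-x^*\|\le N^{-3}$. The function $F$ is $4N^2$-Lipschitz on the ball of radius $N$, so $F(x)\le F^*+1$. Comparison with an optimal solution of (QCQP) in the unit ball yields
$$q_0(x)+\frac\epsilon2\|x\|^2+\frac4{\epsilon^2}\max\{0,q_1(x),\dots,q_m(x)\}\le\mathrm{opt}+\epsilon.$$
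Thus $q_0(x)\le\mathrm{opt}+\epsilon$. The first two terms sum to at least $-2/\epsilon$, and $\mathrm{opt}\le3$. Hence the third term is at most $4/\epsilon$. □

## 3. A subspace gradient step.

In this section $f_1,\dots,f_p$ are arbitrary convex quadratic functions, with the notation of §2.2. We restrict the multipliers as follows.

**Assumption 3.1.** *$\Lambda\subseteq S$ is a polytope, $z\in\Lambda$ has positive entries, $M=A(z)$ is positive definite, and $\rho\ge8p$. Every $\lambda\in\Lambda$ satisfies $\lambda\le\rho z$ and $A(\lambda)\succeq M/\rho$.*

Let $\Phi(x)=\max_{\lambda\in\Lambda}\lambda^Tf(x)$, and let $(x^*,\lambda^*)$ be a saddle point of $\lambda^Tf(x)$ on $\mathbb R^n\times\Lambda$. In particular, $G(x^*)\lambda^*=0$. Put
$$\Delta(x)=\Phi(x)-\Phi(x^*),\qquad \delta(x)=\sqrt{\rho\Delta(x)},\qquad B(x)=M^{-1/2}G(x)Z,$$
where $Z=\operatorname{diag}(z)$.

The proofs in this section use *scaled coordinates*, in which $x$, $f_i$, and $\lambda$ are replaced by $M^{1/2}x$, $z_if_i$, and $Z^{-1}\lambda$. Then $M=I$, $z=\mathbf 1$, and $G=B$. The $A_i$ are positive semidefinite with sum $I$. Hence, for $d\in\mathbb R^p$ and $\lambda\in\Lambda$,
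$$\|A(d)\|\le\|d\|_\infty,\quad \|\lambda\|\le\rho\sqrt p,\quad \rho^{-1}I\preceq A(\lambda)\preceq\rho I,\quad \|x-x^*\|\le\delta(x).\tag{4}$$
The last inequality follows from $\Phi(x)\ge(\lambda^*)^Tf(x)=\Phi(x^*)+\|x-x^*\|^2_{A(\lambda^*)}$.

### 3.1. The step and its linear rate.

Fix a tolerance $\omega>0$. For $H\succ0$, an *$H$-step* from $x$ returns a point
$$x^+\in x+\operatorname{range}\big(H^{-1}G(x)\big)$$
that satisfies $\Phi(x^+)\le\Phi(x)$ and minimizes $\Phi$ on this affine space to within $\omega/(2\rho^2)$. Restricting the $f_i$ to this space takes $O(p^2)$ products and solves. What remains is a convex problem in at most $p$ variables.

Subspace steps were used for a ball constraint by Hager [5]. The next lemma is the standard gradient mapping argument for minimax problems; cf. Nesterov [7, §2.3].

**Lemma 3.1.** *Let*
$$\psi(x)=\max_{\lambda\in\Lambda}\big\{\lambda^Tf(x)-\rho\|G(x)\lambda\|_{M^{-1}}^2\big\},\tag{5}$$
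*and let $\bar\lambda$ attain the maximum. Then $g(\bar\lambda)\ge\psi(x)$ and $0\le\Phi(x)-\psi(x)\le\rho^2\Delta(x)$. If an $M$-step leads from $x$ to $x^+$ and $\Delta(x^+)\ge\omega$, then*
$$\Delta(x^+)\le\big(1-1/(2\rho^2)\big)\Delta(x).$$

*Proof.* By (3) and (4), $\psi(x)\le g(\bar\lambda)\le\Phi(x^*)$. Let $L(h)=\max_{\lambda\in\Lambda}\{\lambda^Tf(x)+2h^TG(x)\lambda\}$. The minimax theorem gives $\psi(x)=\min_h\{L(h)+\|h\|^2/\rho\}$, and the minimizer $\bar h$ lies in the range of $G(x)$. Since $L$ is convex, $L(0)=\Phi(x)$, and $\Phi(x+h)\le L(h)+\rho\|h\|^2$, we obtain
$$\Phi(x^*)\le\Phi(x+\rho^{-2}\bar h)\le\Phi(x)-\rho^{-2}\big(\Phi(x)-\psi(x)\big).$$
This proves the bound on $\Phi(x)-\psi(x)$. It also gives $\Delta(x^+)\le(1-\rho^{-2})\Delta(x)+\omega/(2\rho^2)$, and $\omega\le\Delta(x)$. □

### 3.2. The role of the singular values.

Put $B^*=B(x^*)$. Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $(B^*)^TB^*$, with eigenvalues $\sigma_1^2,\dots,\sigma_p^2$, where $\sigma_j\ge0$. Call the index $j$ *large at $x$* if $\sigma_j\ge2\rho^2\delta(x)$. These objects appear only in the analysis.

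**Lemma 3.2.** *Let $\nu\in\Lambda$, and let $t$ be the orthogonal projection of $Z^{-1}\nu$ on $V=\operatorname{span}\{v_j:j\text{ large at }x\}$. Let $\sigma'$ be the largest of the remaining $\sigma_j$, or zero if there are none. If an $A(\nu)$-step leads from $x$ to $x^+$ and $\Delta(x^+)\ge\omega$, then*
$$\delta(x^+)\le\rho^6\big(\delta(x)\|t\|+\sigma'\big).$$

*Proof.* In scaled coordinates, write $H=A(\nu)$, $B=B(x)$, $h=x-x^*$, $s=\nu-t$, $\delta=\delta(x)>0$, and $E=\delta\|t\|+\sigma'$. By (2), $A(s)h=Bs-B^*s$. Therefore
$$e_0:=h-H^{-1}Bs=H^{-1}\big(A(t)h-B^*s\big),$$
and (4) gives $\|e_0\|\le\rho^2\sqrt p\,E$.

We now remove the component of $e_0$ in $W=B^*V$. For $d\in V$, put $w=B^*d$. By (2) and (4), $\|Bd-w\|\le\delta\|d\|\le\|w\|/(2\rho^2)$. Hence
$$w^TH^{-1}Bd\ge\frac{\|w\|^2}{2\rho},\qquad \|H^{-1}Bd\|\le\frac32\rho\|w\|.\tag{6}$$
Let $P_W$ be the orthogonal projection on $W$. Since $B^*$ is injective on $V$, (6) shows that $d\mapsto P_WH^{-1}Bd$ is a bijection from $V$ to $W$. Choose $d\in V$ that is mapped to $P_We_0$. Then $\|w\|\le2\rho\|e_0\|$ by (6). The vector $e=e_0-H^{-1}Bd$ is orthogonal to $W$, and
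$$\|e\|\le4\rho^2\|e_0\|\le4\rho^4\sqrt p\,E.$$

The point $x^*+e=x-H^{-1}B(s+d)$ belongs to the search space. For $\lambda\in\Lambda$, orthogonality gives $|e^TB^*\lambda|\le\sigma'\|e\|\|\lambda\|$. By (2) and (4),
$$\Delta(x^*+e)\le2\rho\sqrt p\,\sigma'\|e\|+\rho\|e\|^2\le24p\rho^9E^2.$$
The error allowed in the step is at most $\Delta(x^+)/2$. Thus $\delta(x^+)^2\le48p\rho^{10}E^2\le\rho^{12}E^2$. □

A *cycle with multiplier $\nu$* consists of one $A(\nu)$-step followed by $\lceil40\rho^2\ln\rho\rceil$ $M$-steps.

**Lemma 3.3.** *Suppose that a cycle with multiplier $\nu\in\Lambda$ leads from $x$ to $x'$, and $\Delta(x')\ge\omega$. Then at least one of the following holds:*

(a) *Some index that is not large at $x$ is large at $x'$.*

(b) *Some index $j$ that is large at $x$ satisfies $\delta(x')\le\rho^{-3}|v_j^TZ^{-1}\nu|\,\delta(x)$.*

*In a sequence of consecutive cycles, (a) occurs at most $p$ times.*

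*Proof.* By Lemma 3.1, the $M$-steps multiply $\delta$ by at most $\rho^{-10}$. Lemma 3.2 then gives
$$0<\delta(x')\le2\rho^{-4}\max\{\delta(x)\|t\|,\sigma'\}.$$
If the maximum is $\sigma'$, then $2\rho^2\delta(x')\le\sigma'$, which is (a). Otherwise (b) follows, because $\|t\|\le\sqrt p\,|v_j^TZ^{-1}\nu|$ for some large $j$, and $2\sqrt p\le\rho$. Finally, $\delta$ never increases, so a large index stays large. □

### 3.3. A simple method for strictly feasible problems.

Least squares multipliers turn alternative (b) into quadratic convergence.

**Theorem 3.1.** *Let $0<\epsilon\le1/4$, let $\bar\Delta>0$ be an upper bound on $\Delta(x^0)$, and set $\omega=\epsilon\bar\Delta$. Starting at $x^0$, run cycles in which $\nu$ minimizes $\|G(x)\nu\|_{M^{-1}}$ over $\Lambda$ to within $\sqrt\omega$, where $x$ is the first point of the cycle. Then $\Delta\le\epsilon\bar\Delta$ after $\lceil p(1+\log_2\log_2(1/\epsilon))\rceil$ cycles.*

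*Proof.* Suppose that the final gap exceeds $\omega$. In scaled coordinates, $\|B(x)\lambda^*\|\le\rho\delta(x)$ by (2) and (4). The choice of $\nu$ and a second use of (2) give $\|B^*\nu\|\le3\rho\delta(x)$. Thus (b) implies $\delta(x')\le\delta(x)^2/\sigma_j$.

At the first occurrence of (b) with a given index $j$, we have $\delta/\sigma_j\le1/2$. Its $i$th occurrence therefore multiplies $\delta$ by at most $2^{-2^{i-1}}$. The final value of $\delta$ exceeds $\sqrt\epsilon\,\delta(x^0)$, so $i<\log_2\log_2(1/\epsilon)$. Hence there are fewer than $p+p\log_2\log_2(1/\epsilon)$ cycles, a contradiction. □

**Remark 3.1.** Suppose that $Q_0\succ0$ and that a Slater point is known. That point provides a number $\tau$ exceeding the sum of the Lagrange multipliers by at least one. Take
$$f_p=q_0,\quad f_i=q_0+\tau q_i,\quad \Lambda=S,\quad z=\mathbf 1/p,\quad \rho=\max\{8p,\lambda_{\max}(Q_0^{-1}M)\}.$$
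Then $x^*$ solves (QCQP), and $\Delta(x)$ bounds the objective error, the constraint violation, and $\|x-x^*\|_{Q_0}^2$. Theorem 3.1 thus solves the problems of [2] with $O(m\ln\ln(1/\epsilon))$ factorizations. The conditioning $\rho$ affects only the number of steps per cycle. All auxiliary problems are convex programs in at most $p$ variables, so this method has no exponential overhead.

## 4. The upper bound.

We return to the functions (1), for which no well-scaled set containing an optimal multiplier is known in advance. Fix $\beta\ge2$, and set
$$\rho=2p^2\beta^2,\qquad \omega=\frac{\theta\gamma}{2\rho^2},\qquad D=\lceil\log_\beta(1/\gamma)\rceil,\qquad \eta_0=\frac{\sqrt p}{\rho}.$$
Let $\Xi$ consist of those terms of the sequence $\eta_0,\eta_0^2,\eta_0^4,\eta_0^8,\dots$ that are at least $1/(\rho N^2)$.

### 4.1. The dual centerpoint algorithm.

For $y\in\{1,\beta^{-1},\dots,\beta^{-(D-1)}\}^p$, define the *cell* $C_y=\{\mu:y/\beta\le\mu\le y\}$, and write $Y=\operatorname{diag}(y)$. These $D^p$ cells cover $P_0$. The algorithm maintains a polytope $P\subseteq P_0$, and a cell is *live* if it meets $P$.

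**Dual Centerpoint (DCP) Algorithm.** Set $P=P_0$ and give every cell weight one. While $P\ne\varnothing$, perform the following round.

1. In each live cell choose a representative $\mu^y\in P\cap C_y$. Let $z\in P$ be a centerpoint of the weighted representatives (Lemma A.1).

2. Set $\Lambda=\{\lambda\in S:z/\rho\le\lambda\le\rho z\}$ and factor $M=A(z)$. Starting at the origin, run $7p$ cycles with multiplier $z$, and call the result $x$. Record $\psi(x)$ and $\bar\lambda$ from (5).

3. Put $u=Z(f(x)-\psi(x)\mathbf 1)$ and $\bar u=\max_iu_i$. Compute a $p\times p$ matrix $R$ with $R^TR=B(x)^TB(x)$. Keep in $P$ only those $\mu$ for which
$$u^Td(\mu)\ge\theta\gamma,\quad \|Rd(\mu)\|_\infty^2\le\bar u,\qquad\text{where } d(\mu)=\frac{Z^{-1}\mu}{\mathbf 1^TZ^{-1}\mu}.\tag{7}$$

4. Halve the weight of every live cell that has been *flattened*. This means that there are $\eta\in\Xi$ and $w\in\mathbb R^p$ with $\|w\|_1\le1$ such that, for the updated $P$,
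$$w^TY^{-1}\mu^y\ge\eta^2,\qquad |w^TY^{-1}\mu|\le\eta^4\quad\text{for all }\mu\in P\cap C_y.\tag{8}$$

When $P$ is empty, take the record with the largest $\psi$ and return $x(\bar\lambda)$.

Assumption 3.1 holds in every round. If $\bar u<\theta\gamma$, then (7) empties $P$. Otherwise (7) amounts to $2p+1$ linear inequalities in $\mu$, so $P$ remains a polytope.

**Lemma 4.1.** *If DCP stops, it returns an $\epsilon$-solution.*

*Proof.* Suppose that, in some round, $\mu\in P$ satisfies $g(\mu)\ge\psi(x)+\theta$. Put $d=d(\mu)\in S$ and $s=\mathbf 1^TZ^{-1}\mu\le1/\gamma$. Since $\mu\le sz$, we have $A(\mu)\preceq sM$. By (3),
$$\theta\le g(\mu)-\psi(x)\le s\big(u^Td-\|B(x)d\|^2\big).$$
Hence $u^Td\ge\theta\gamma$ and $\|Rd\|^2\le u^Td\le\bar u$, so $\mu$ is kept.

A maximizer of $g$ over $P_0$ is removed in some round. In that round, $\psi(x)>\max_{P_0}g-\theta$. Now apply Lemmas 3.1 and 2.1. □

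### 4.2. Every round makes progress.

The next result is the key to the upper bound.

**Theorem 4.1.** *Each round multiplies the total weight of the live cells by at most $1-1/(2p)$.*

*Proof.* We may assume $\bar u\ge\theta\gamma$. By Lemma A.1, it suffices to find a closed halfspace containing $z$ such that every cell whose representative lies in it dies or is flattened. Put $\delta=\delta(x)$ and $\Gamma=\Phi(x)-\psi(x)$. Lemma 3.1 gives $0\le\Gamma\le\rho\delta^2$.

*Case 1: $\bar u>2\Gamma$.* Choose $j$ with $u_j=\bar u$. Multiply the $j$th entry of $z$ by $\rho$. The resulting vector has sum in $[1,\rho]$, and after normalization it belongs to $\Lambda$. By the definition of $\Phi$,
$$\rho\bar u+\sum_{i\ne j}u_i\le\rho\Gamma<\rho\bar u/2.$$
Thus some index $i$ has $u_i\le-\rho\bar u/(2p)=-p\beta^2\bar u$.

The inequality $d_i(\mu)\ge1/p$ defines a halfspace, which contains $z$ because $d(z)=\mathbf 1/p$. If $\mu^y$ satisfies it, then every $\mu\in C_y$ has $d_i(\mu)\ge1/(p\beta^2)$. Consequently $u^Td(\mu)\le\bar u+u_id_i(\mu)\le0$, and the cell dies by (7).

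*Case 2: $\bar u\le2\Gamma$.* Here $\theta\gamma\le2\rho^2\Delta(x)$, so $\Delta(x)\ge\omega$ and Lemma 3.3 applies to all $7p$ cycles. Alternative (b) holds in at least $6p$ of them, hence at least six times with the same index $j$. Choose the sign of $v_j$ so that
$$k:=v_j^T\mathbf 1/\rho\ge0.$$
At the first of these six cycles, the value of $\delta(\cdot)$ is at most $\sigma_j$, and each of them multiplies it by at most $k$. Therefore
$$\delta\le k^6\sigma_j.\tag{9}$$

Clearly $k\le\eta_0$. Since $M\succeq I$ and $\|x^*\|\le N$, we have $\sigma_j\le2N^2$. Also $\delta^2\ge\theta\gamma/(2\rho)\ge N^{-16}\rho^{-2}$. By (9), $k\ge1/(\rho N^2)$. Hence there is $\eta\in\Xi$ with $\eta^2<k\le\eta$.

Let $\mu$ satisfy (7), and put $d=d(\mu)$. Then
$$\|B(x)d\|\le\sqrt{p\bar u}\le\sqrt{2p\rho}\,\delta\le\rho\delta/2.$$
By (2) and (4), $\|B^*d\|\le\|B(x)d\|+\delta\le\rho\delta$. Using (9) and $\rho k^2\le1$, we conclude that every surviving point satisfies
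$$|v_j^Td(\mu)|\le\rho\delta/\sigma_j\le\rho k^6\le\eta^4.\tag{10}$$

On the other hand, the halfspace defined by $v_j^Td(\mu)\ge\rho k/p$ contains $z$. Suppose that it contains $\mu^y$, and define
$$w=\frac{YZ^{-1}v_j}{\mathbf 1^TZ^{-1}y}.$$
Then $\|w\|_1\le1$. For $\mu\in C_y$,
$$w^TY^{-1}\mu=\frac{\mathbf 1^TZ^{-1}\mu}{\mathbf 1^TZ^{-1}y}\;v_j^Td(\mu),$$
and the fraction lies in $[1/\beta,1]$. Thus $w^TY^{-1}\mu^y\ge\rho k/(p\beta)\ge\eta^2$, and (10) supplies the second part of (8). The cell dies or is flattened. □

### 4.3. Proof of Theorem 2.1(i).

Fix a cell and a value $\eta\in\Xi$, and note that $\eta\le1/(8p)$. Consider the rounds in which (8) holds for this cell with this $\eta$. A representative chosen in a later round has survived all earlier cuts. Lemma A.2, applied to the vectors $Y^{-1}\mu^y$ of these rounds, shows that there are fewer than $4p$ of them.

Every live cell therefore has weight at least $2^{-4p|\Xi|}$. The initial total weight is at most $D^p$. By Theorem 4.1, DCP stops after at most
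$$1+2p^2(\ln D+3|\Xi|)$$
rounds. Since $1/\eta_0\ge\sqrt\rho\ge\beta$, we have
$$|\Xi|\le1+\log_2(2+2\ln N/\ln\beta).$$
Each round uses one factorization and $O(p^3\rho^2\ln\rho)$ operations. Computing the output takes one more factorization and one solve. Together with Lemma 4.1, this proves (i). □

**Remark 4.1.** Fix $m$ and take $\beta=2$. The number of cells is polynomial in $\ln(1/\epsilon)$. Representatives, centerpoints, and the tests (8) are obtained by linear programming and vertex enumeration in fixed dimension, and (5) is a quadratic program of fixed size. The subspace problems can be solved by the ellipsoid method. Hence a dense instance is solved in
$$O\big(n^3\ln\ln(1/\epsilon)\big)+\big(\ln(1/\epsilon)\big)^{O(1)}$$
arithmetic operations and square roots as $\epsilon\to0$. The constants depend only on $m$.

## 5. The lower bound.

This section proves Theorem 2.1(ii). Its notation is independent of §§3–4. The hard instances have the form
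$$q_0(x)=x^TAx-2b^Tx,\qquad q_1(x)=x^T(I-A)x-R/2,\tag{11}$$
where $0\preceq A\preceq I$, and both $0$ and $1$ are eigenvalues of $A$.

The positive definite combinations of $I,Q_0,Q_1$ are then exactly the positive multiples of $A+w(I-A)$ with $w>0$. Write a point of $(0,1)$ as $t/(1+t)$. Every operation has the form $v\mapsto F(A)v$, where $F(t/(1+t))$ is a polynomial of degree at most one divided by $t+w$. We call $w$ the *pole* of the operation. Products have pole $1$.

As in Nemirovski [6], we reveal the instance gradually. The optimal multiplier is pinned by a bump in the spectral measure. Whenever the method asks for a new factorization, we move the bump away from the new pole. A Blaschke product, as in Nevanlinna–Pick interpolation, keeps all earlier answers exactly valid.

### 5.1. A family of spectral measures.

Call a real rational function $h$ *admissible* if it has no poles in $\operatorname{Re}\zeta\ge0$, is $O(|\zeta|^{-4})$ at infinity, and satisfies $\operatorname{Im}h(iy)\ge-2(1+y^2)^{-2}$ for $y>0$. It defines a finite measure with positive density on $(0,\infty)$:
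$$d\mu_h(t)=\Big(\frac1{(1+t)^2}+\frac1\pi\operatorname{Im}h(i\sqrt t)\Big)\frac{t\,dt}{1+t}.$$
The function $wh(\sqrt w)$ is analytic off $(-\infty,0]$, continuous up to each side of this cut, and $O(1/|w|)$ at infinity. Cauchy's formula around the cut gives, for $w>0$,
$$\phi_h(w):=\int\frac{1+t}{t+w}\,d\mu_h(t)=1-wE(w)+wh(\sqrt w),\tag{12}$$
where
$$0\le E(w)=\int_0^\infty\frac{dt}{(1+t)^2(t+w)}\le1+\ln(1+1/w).$$

Given positive poles $w_1,\dots,w_k$, put $w_0=1$ and
$$\mathcal R_k=\Big\{\frac{P(t)}{\prod_{i=1}^k(t+w_i)}:\deg P\le k\Big\},\qquad \Pi_k(\zeta)=\prod_{i=0}^k\Big(\frac{\zeta-\sqrt{w_i}}{\zeta+\sqrt{w_i}}\Big)^2.$$
The real spaces $\mathcal R_k$ are nested and contain the constants. On $\operatorname{Re}\zeta\ge0$, every factor of $\Pi_k$ has modulus at most one. Therefore $|\Pi_k|\le1$ there, and
$$|\Pi_k(\zeta)-1|\le4\sum_{i=0}^k\min\Big\{\frac{\sqrt{w_i}}{|\zeta|},\frac{|\zeta|}{\sqrt{w_i}}\Big\}.\tag{13}$$

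**Lemma 5.1.** *If $h$ and $\tilde h$ are admissible and $(h-\tilde h)/\Pi_k$ has no poles in $\operatorname{Re}\zeta\ge0$, then $\mu_h$ and $\mu_{\tilde h}$ induce the same inner product on $\mathcal R_k$.*

*Proof.* For $u,\tilde u\in\mathcal R_k$, expand the proper rational function $u\tilde u/(1+t)$ in partial fractions. This expresses $\int u\tilde u\,d\mu_h$ as a linear combination of derivatives $\phi_h^{(j)}(w)$, where $j\ge0$ is less than twice the multiplicity of $w$ in $w_0,\dots,w_k$. By (12), these derivatives agree for $h$ and $\tilde h$. □

Define $\chi(\zeta)=(1+\zeta)^{-4}$ and $\kappa_r(\zeta)=-r/(r+\zeta)$ for $r>0$.

**Lemma 5.2.** *Let $k\le T+1$. Suppose that $\ln r$ and $\ln r'$ lie in an interval whose distance from each $\ln\sqrt{w_i}$, $0\le i\le k$, is at least $\ell>0$. Then*
$$|(\Pi_k-1)(\kappa_r-\kappa_{r'})|\le4(T+2)e^{-\ell}\quad\text{on }\operatorname{Re}\zeta\ge0.$$

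*Proof.* Assume $r\le r'$. Then $|\kappa_r-\kappa_{r'}|\le\min\{|\zeta|/r,\ r'/|\zeta|\}$. Each $\sqrt{w_i}$ is at most $re^{-\ell}$ or at least $r'e^\ell$. Multiply by (13), term by term. □

### 5.2. Answering the method.

Set
$$\ell=2\ln\big(4000\cdot6^K(T+2)\big),\qquad R=1000\cdot3^K\ell.$$
Since $\ell\le e^{\ell/2}$ and $K+1\le2^K$,
$$4(K+1)R(T+2)\le e^\ell.\tag{14}$$

We maintain an interval $J$, the number $r=\exp(\text{midpoint of }J)$, and a function $h$. Initially $J=[-(2\cdot3^K+1)\ell,-\ell]$ and $h=R\chi\kappa_r$.

Suppose that $k$ operations have been answered and a new factorization with pole $w$ is requested. Before answering, replace $J$ by whichever of its two outer thirds is farther from $\ln\sqrt w$. With $r'$ the new value of $r$, update
$$h\leftarrow h+R\chi\Pi_k(\kappa_{r'}-\kappa_r).\tag{15}$$
After the $j$th update, $J$ has length $2\cdot3^{K-j}\ell$, and its distance from $\ln\sqrt w$ is at least half of this length. Thus $J$ stays at distance at least $\ell$ from every $\ln\sqrt{w_i}$, and $e^{-3^{K+1}\ell}\le r\le e^{-\ell}$.

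By Lemma 5.2, at all times
$$h=\chi(R\kappa_r+\xi),\qquad |\xi|\le4KR(T+2)e^{-\ell}\quad\text{on }\operatorname{Re}\zeta\ge0.\tag{16}$$
At $\zeta=iy$ with $y>0$, we have $\operatorname{Im}\kappa_r\ge0$, $|\kappa_r|\le r/y$, and $\big|\chi-|\chi|\big|\le4y|\chi|$. Together with (14), this gives
$$\operatorname{Im}h(iy)\ge-(4Rr+|\xi|)|\chi|\ge-(1+y^2)^{-2}.\tag{17}$$
So $h$ is always admissible. By Lemma 5.1, the update (15) preserves the inner product on $\mathcal R_k$.

We also maintain a linear isometry $U:\mathcal R_k\to\mathbb R^n$ and a subspace $\mathcal Z$ orthogonal to its range. Initially $\mathcal Z$ is a plane containing a fixed unit vector $a$. We take $b=U1$, so that $\|b\|^2=\phi_h(1)\le1$.

To answer a request for $F(A)v$, proceed as follows:

1. Enlarge $\mathcal Z$ by the component of $v$ orthogonal to $U\mathcal R_k+\mathcal Z$. Then $v=Uu+z$ with $u\in\mathcal R_k$ and $z\in\mathcal Z$.
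2. Extend $U$ to $\mathcal R_{k+1}$, isometrically for the current measure and with range orthogonal to $\mathcal Z$.
3. Return $U\big(F(t/(1+t))\,u\big)+F(aa^T)z$.

### 5.3. Proof of Theorem 2.1(ii).

We scale the instance by $\sigma=16\exp(2\cdot3^{K+1}\ell)$, a number fixed in advance. The method receives the functions $\sigma^{-2}q_i(\sigma\,\cdot)$, which have the same matrices as (11). Denote its output by $x/\sigma$.

Treat $x$ as the argument of one last product. There are then $k\le T+1$ operations in all, $w_k=1$, and $x=Uu+z$ with $u\in\mathcal R_{k-1}$ and $z\in\mathcal Z$. From now on $h$ and $r$ have their final values.

*Step 1: locating the multiplier.* The function $\Psi(w)=\phi_h(w)+Rw/2$ is convex. For $s\in[1/4,1]$, (12) and (16) give
$$\frac{\Psi(s^2r^2)-1}{Rr^2}=s^2\Big(\frac12-\frac1{1+s}+\eta(s)\Big),$$
where
$$|\eta(s)|\le4r+\frac{1+E(r^2/16)}R\le4e^{-\ell}+\frac{5+6\cdot3^K\ell}{R}\le0.02.$$
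The quotient is therefore at least $-0.02$ at $s=1/4$ and at $s=1$, and less than $-0.03$ at $s=1/2$. Hence $\Psi$ has a minimizer $w^*\in(r^2/16,r^2)$.

*Step 2: completing the instance.* Products of elements of $\mathcal R_k$ span a space of dimension at most $2k+1$. By Lemma A.3, some measure $\hat\mu$ with at most $2k+3$ atoms has the same inner product on $\mathcal R_k$ as $\mu_h$, and the same integrals of $(1+t)/(t+w^*)$ and $(1+t)/(t+w^*)^2$.

Since $\dim\mathcal Z\le k+2$ and $n\ge3T+8$, the map $U$ extends to an isometry from $L^2(\hat\mu)$ into $\mathcal Z^\perp$. Define $A$ as multiplication by $t/(1+t)$ on the image, and as $aa^T$ on its orthogonal complement. This matrix has $0$ and $1$ as eigenvalues and reproduces every answer given to the method.

The point $x^*=(A+w^*(I-A))^{-1}b$ minimizes $q_0+w^*q_1$, and $q_1(x^*)=-\Psi'(w^*)=0$. Thus $x^*$ is optimal for (11), with value $\mathrm{opt}=-\Psi(w^*)$. Moreover, $\|x^*\|\le1/w^*\le\sigma$ and $R\le\sigma^2$. The scaled instance therefore satisfies Assumption A.

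*Step 3: the error of the output.* Put $\tilde h=h-\chi\Pi_k$, which is admissible by (17). The functions $1$, $u$, and $u(t+w^*)/(1+t)$ belong to $\mathcal R_k$. Dropping the nonnegative contribution of $z$, applying Lemma 5.1, and minimizing the integrand pointwise, we obtain
$$q_0(x)+w^*q_1(x)+\frac{Rw^*}2\ \ge\ \int\Big(\frac{t+w^*}{1+t}u^2-2u\Big)d\mu_{\tilde h}\ \ge\ -\phi_{\tilde h}(w^*).$$
By (12),
$$q_0(x)-\mathrm{opt}+w^*q_1(x)\ge w^*\chi(\sqrt{w^*})\,\Pi_k(\sqrt{w^*}).$$
Here $\chi(\sqrt{w^*})\ge1/2$. Since $\sqrt{w^*}\in(r/4,r)$, (13) gives $\Pi_k(\sqrt{w^*})\ge1-16(T+2)e^{-\ell}\ge1/2$. The right-hand side is thus at least $r^2/64$.

Because $x/\sigma$ is an $\epsilon$-solution of the scaled instance and $w^*\le1$, the left-hand side is at most $2\sigma^2\epsilon$. Consequently
$$\epsilon\ge2^{-15}\exp(-6\cdot3^{K+1}\ell).$$
Finally, $\ell=O(K+\ln(T+2))$, so $\ln(1/\epsilon)=O(4^K\ln(T+2))$. □

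**Remark 5.1.** The lower bound also holds, with a different constant, for the strictly convex and strictly feasible class of [2]. In the scaled instance above, add $\epsilon I$ to both matrices and $\epsilon$ to $c_1$. This does not change the available operations, and the origin is strictly feasible. An $\epsilon$-solution of the new instance is a $2\epsilon$-solution of the old one. The new optimal solution has norm at most $2/\epsilon$, so restoring Assumption A only replaces $\epsilon$ by $\epsilon^3/8$.

## Appendix.

The first and third of the following facts are classical.

**Lemma A.1 (Rado [9]).** *For finitely many points with positive weights in an affine space of dimension $p-1$, there is a point $z$ in their convex hull such that every closed halfspace containing $z$ carries at least a fraction $1/p$ of the total weight.*

**Lemma A.2.** *Let $0<\eta\le1/(8p)$, $\xi_1,\dots,\xi_r\in[0,1]^p$, and $w_1,\dots,w_r\in\mathbb R^p$ with $\|w_i\|_1\le1$. Suppose that $w_i^T\xi_i\ge\eta^2$ for all $i$, and $|w_i^T\xi_j|\le\eta^4$ for $j>i$. Then $r<4p$.*

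*Proof.* Otherwise we may take $r=4p$. Put $S_i=\eta^8I+\sum_{j>i}\xi_j\xi_j^T$. For $i\ge1$, we have $w_i^TS_iw_i\le r\eta^8$. By the Cauchy–Schwarz inequality,
$$\frac{\det S_{i-1}}{\det S_i}=1+\xi_i^TS_i^{-1}\xi_i\ge\frac{(w_i^T\xi_i)^2}{w_i^TS_iw_i}\ge\frac{\eta^{-4}}r\ge\eta^{-3}.$$
But $\det S_r=\eta^{8p}$, and $\det S_0\le(\operatorname{tr}S_0/p)^p\le(1+r)^p\le\eta^{-p}$. Hence $\eta^{-12p}\le\eta^{-9p}$, which is false. □

**Lemma A.3 (Richter [11]).** *Given a finite positive measure on $(0,\infty)$ and $s$ integrable real functions, there is a positive measure with at most $s$ atoms in $(0,\infty)$ that gives each of these functions the same integral.*
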